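# A short proof of the optimality theorem for finite-horizon risk-sensitive continuous-time Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study continuous-time Markov decision processes on Borel spaces under the finite-horizon risk-sensitive criterion. Policies may depend on the history, transition rates may be unbounded, and cost rates may be unbounded in both directions. Guo and Zhang (2019) assumed two drift conditions, growth bounds on the rates, and compactness and continuity in the action. They proved that the value function is the only solution of the optimality equation in a weighted class, whose members must be understood to be absolutely continuous in time, and that a deterministic Markov policy is optimal. We give a short proof under the same assumptions. A drift function raised to a time-dependent power is an explicit supersolution of the equation. One such supersolution starts a decreasing iteration whose limit is a solution. A second one makes the remainders in a jump-by-jump verification summable. No truncated models and no Dynkin or Feynman–Kac formula on the whole horizon are needed. An example shows that uniqueness can fail without the second drift condition.

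**Keywords** Continuous-time Markov decision process · Risk-sensitive criterion · Unbounded rates · Supersolution · Optimal Markov policy

## 1 Introduction

Continuous-time Markov decision processes (CTMDPs) describe controlled systems that move by jumps; see Guo and Hernández-Lerma (2009) for the risk-neutral theory. The risk-sensitive criterion replaces the expected cost by the expected exponential of the cost. On a finite horizon, Ghosh and Saha (2014) treated this criterion for denumerable states and bounded rates, and Wei (2016) allowed unbounded transition rates. Guo and Zhang (2019, Theorem 4.1) covered Borel spaces, history-dependent policies, and unbounded transition and cost rates, under the conditions recalled below as Assumptions 3.1, 3.2 and 4.1. Their theorem is the subject of this paper.

The original proof solves the optimality equation (OE) three times. Bounded rates are handled by a contraction, nonnegative costs by an increasing limit of truncated models, and general costs by a further decreasing limit. The solution is identified with the value function by an extended Dynkin formula, which rests on non-explosion theorems, moment estimates and dual predictable projections. Zhang et al. (2021) follow the same plan for zero-sum games.

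Two other proofs of related results are close to our subject. For denumerable states, Guo et al. (2019) combine truncation with the Arzelà–Ascoli theorem and a Feynman–Kac formula. Xin Guo and Yi Zhang (2020) avoid that formula by a reduction to a discrete-time model whose actions are relaxed controls with the Young topology. They need no drift condition, but their costs are nonnegative, and they characterize the value function as the minimal solution rather than the unique one.

We prove the full theorem of Guo and Zhang (2019) in three steps, all within the original model.

First, we observe that a suitable drift function $V$, with drift constant $\rho$, gives the supersolution
$$e^{(\rho+1)(T-t)}\,V(x)^{1-t/(2T)} .$$
Concavity of the power preserves the drift inequality, and differentiating the exponent produces a multiple of $\ln V$ that absorbs the cost rate (Lemma 3.1).

Second, we iterate a monotone operator downward from the supersolution built on the first drift function. Infima commute with decreasing limits, so the limit solves the OE, whatever the sign of the cost (Proposition 4.1).

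Third, we compare a solution with the cost of a policy one jump at a time, by the product rule (Lemma 3.2). The supersolution built on the second drift function bounds the sum of all the remainders (Lemma 3.3). This single estimate gives non-explosion up to the horizon, optimality and uniqueness (Proposition 4.2 and Theorem 4.1).

Several ingredients are borrowed. Monotone iteration after a state-dependent uniformization is a known risk-neutral method; see Guo and Hernández-Lerma (2009) and, for a finite horizon, Xin Guo and Yi Zhang (2017). Conditioning on successive jumps is classical (Feller 1940) and also underlies Xin Guo and Yi Zhang (2020). Time-dependent Lyapunov functions are familiar for diffusions; see Kunze et al. (2014). Our contribution is the supersolution above and the summability estimate it yields, which let these elementary devices prove the whole theorem. From the literature we use only the construction of the process and standard facts on measurability and measurable selection.

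Section 2 describes the model, and Section 3 contains the three lemmas just mentioned. The theorem is proved in Section 4. Section 5 shows that the second drift condition cannot be omitted.

## 2 The optimal control problems

**Notation** "Measurable" means universally measurable unless we say "Borel". Measurability is preserved by composition and by integration against measurable kernels (Bertsekas and Shreve 1996, Propositions 7.44 and 7.46). We write $I_E$ for the indicator of $E$ and $u'$ for $\partial u/\partial t$. Given $V\ge1$ on $S$, a function $u(t,x)$ is *$V$-bounded* if $\|u\|_V:=\sup_{t,x}|u(t,x)|/V(x)<\infty$.

The model is
$$\{S,\ A,\ (A(x),x\in S),\ c(x,a),\ q(dy|x,a)\}.$$
The state space $S$ and the action space $A$ are Borel spaces. The sets $A(x)\subset A$ are nonempty, and $K:=\{(x,a):a\in A(x)\}$ is Borel. The cost rate $c$ is a real Borel function on $K$. The transition rates have the form
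$$q(dy|x,a)=q^+(dy|x,a)-q(x,a)\delta_x(dy),$$
where $\delta_x$ is the Dirac measure and $q^+$ is a measurable nonnegative kernel on $S$ given $K$, with $q^+(\{x\}|x,a)=0$ and total mass $q(x,a)$. We assume $q^*(x):=\sup_{a\in A(x)}q(x,a)<\infty$. A probability measure written in place of an action denotes an average; for instance, $c(x,\mu):=\int_A c(x,a)\mu(da)$.

Let $T_n$ be the time of the $n$th jump, $X_n$ the state then entered, and $h_n:=(T_0,X_0,\dots,T_n,X_n)$.

**Definition 2.1** A *policy* $\pi$ is a sequence of measurable stochastic kernels $\pi^n_t(da)=\pi^n(da|h_n,t)$, $n\ge0$, concentrated on $A(X_n)$. It is *randomized Markov* if $\pi^n_t=\pi(\cdot|X_n,t)$ for one kernel independent of $n$. It is *deterministic Markov* if this kernel is the Dirac measure at $f(t,X_n)$ for a measurable $f$, with which the policy is then identified. The three classes are denoted by $\Pi\supset\Pi^r_m\supset\Pi^d_m$.

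A predictable kernel $\pi(da|\omega,t)$ is a function of $(h_n,t)$ on $\{T_n<t\le T_{n+1}\}$ (Jacod 1975). Thus $\Pi$ includes all the history-dependent policies of Guo and Zhang (2019).

Fix a horizon $T>0$ and a risk parameter $\delta>0$. For $\pi\in\Pi$ and $(s,x)\in[0,T]\times S$, the Ionescu Tulcea theorem (Bertsekas and Shreve 1996, Proposition 7.45) defines a probability $\mathbb P^\pi_{s,x}$ by $(T_0,X_0)=(s,x)$ and
$$\mathbb P^\pi_{s,x}(T_{n+1}\in dt,\,X_{n+1}\in dy\mid h_n)=e^{-\int_{T_n}^t q(X_n,\pi^n_r)dr}\,q^+(dy|X_n,\pi^n_t)\,dt,\qquad t>T_n. \tag{2.1}$$
The remaining mass goes to $T_{n+1}=\infty$, in which case there are no more jumps. Conditional expectations given $h_n$ always mean integrals against this law.

Put $x_t:=X_n$ on $[T_n,T_{n+1})$, $\pi_t:=\pi^n_t$ on $(T_n,T_{n+1}]$, and $T_\infty:=\lim_nT_n$. The risk-sensitive criterion is
$$J(\pi,s,x):=\mathbb E^\pi_{s,x}\Big[e^{\delta\int_s^Tc(x_t,\pi_t)dt}\Big].$$
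Under our assumptions $T_\infty>T$ almost surely (Lemma 3.3), and $J$ is well defined. For a Markov policy, $\mathbb P^\pi_{s,x}$ is the law of the process after time $s$ given $x_s=x$, so $J$ agrees with the criterion of Guo and Zhang (2019). The *value function* is $\inf_{\pi\in\Pi^r_m}J(\pi,s,x)$.

**Definition 2.2** We call $\pi^*\in\Pi$ *optimal* if it minimizes $J(\cdot,0,x)$ over $\Pi$ for every $x\in S$.

## 3 Preliminaries

The following assumptions, and Assumption 4.1 below, are those of Guo and Zhang (2019), with the same numbering.

**Assumption 3.1** For some Borel function $V_0:S\to[1,\infty)$ and constants $\rho_0,b_0\ge0$ and $M_0,M_0'\ge1$, the following hold on $K$:

(i) $\int_SV_0(y)q(dy|x,a)\le\rho_0V_0(x)+b_0$;

(ii) $q^*(x)\le M_0'V_0(x)$;

(iii) $e^{2T\delta|c(x,a)|}\le M_0V_0(x)$.

**Assumption 3.2** For some Borel function $V_1:S\to[1,\infty)$ and constants $\rho_1,b_1,M_1>0$, the following hold on $K$:

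(i) $\int_SV_1^2(y)q(dy|x,a)\le\rho_1V_1^2(x)+b_1$;

(ii) $V_0^2(x)\le M_1V_1(x)$.

With $C:=\rho_0+b_0+M_0'+M_0/(2T)\ge1$, Assumption 3.1 gives
$$q(x,a)+\delta|c(x,a)|\le CV_0(x),\qquad \int_SV_0(y)q^+(dy|x,a)\le CV_0^2(x). \tag{3.1}$$

We begin with the two supersolutions.

**Lemma 3.1** *Let Assumption 3.1 hold.*

(a) *There is a $V_0$-bounded Borel function $w\ge1$ on $[0,T]\times S$, smooth in $t$, such that on $[0,T]\times K$*
$$w'(t,x)+\delta|c(x,a)|w(t,x)+\int_Sw(t,y)q(dy|x,a)\le0 .$$

(b) *If Assumption 3.2 also holds, there is a $V_1^2$-bounded Borel function $W\ge1$ on $[0,T]\times S$, smooth in $t$, such that on $[0,T]\times K$*
$$W'(t,x)+\delta|c(x,a)|W(t,x)+\int_SW(t,y)q(dy|x,a)\le-\int_SV_0(y)q^+(dy|x,a).$$

*Proof* Let $V\ge M_0V_0$ be a Borel function with $\int_SV(y)q(dy|x,a)\le\rho V(x)$ on $K$, where $\rho\ge0$. Put
$$\alpha:=1-\frac t{2T}\in\Big[\frac12,1\Big],\qquad u(t,x):=e^{(\rho+1)(T-t)}V(x)^{\alpha}.$$
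Then $\sqrt V\le u\le e^{(\rho+1)T}V$. By concavity,
$$V(y)^\alpha-V(x)^\alpha\le\alpha V(x)^{\alpha-1}\big(V(y)-V(x)\big).$$
Integrating against $q^+(dy|x,a)$ gives $\int_Su(t,y)q(dy|x,a)\le\rho\,u(t,x)$. By Assumption 3.1(iii),
$$u'=-\Big(\rho+1+\frac{\ln V}{2T}\Big)u\le-(\rho+1+\delta|c|)\,u .$$
Therefore
$$u'(t,x)+\delta|c(x,a)|u(t,x)+\int_Su(t,y)q(dy|x,a)\le-u(t,x)\le-\sqrt{V(x)}.$$

For (a), take $V=M_0V_0$ and $\rho=\rho_0+b_0$. For (b), take $V=(CM_0M_1V_1)^2$ and $\rho=\rho_1+b_1$. In this case $V\ge\sqrt V\ge CM_0V_0^2\ge M_0V_0$, and (3.1) gives the claim. □

Next we compute the effect of one jump. Fix $\pi\in\Pi$ and $(s,x)\in[0,T]\times S$, and write $\mathbb P$ and $\mathbb E$ for $\mathbb P^\pi_{s,x}$ and $\mathbb E^\pi_{s,x}$. For $k=\delta c$ or $k=\delta|c|$, put
$$\Lambda^k_t:=e^{\int_s^tk(x_r,\pi_r)dr}\quad(s\le t<T_\infty),\qquad Z^k_n(u):=I_{\{T_n\le T\}}\,\Lambda^k_{T_n}\,u(T_n,X_n).$$
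Note that $Z_0^k(u)=u(s,x)$. Under Assumption 3.2(ii), every $V_0$-bounded function is $V_1^2$-bounded.

**Lemma 3.2** *Let Assumptions 3.1 and 3.2 hold. Let $u,v$ be measurable $V_1^2$-bounded functions on $[0,T]\times S$, with $u$ absolutely continuous in $t$, and put*
$$D(t,z,a):=u'(t,z)+[k(z,a)-q(z,a)]\,u(t,z)+\int_Sv(t,y)q^+(dy|z,a).$$
*Then, for every $n\ge0$,*
$$\mathbb E\Big[Z^k_{n+1}(v)+I_{\{T_n\le T<T_{n+1}\}}\Lambda^k_T\,u(T,X_n)\,\Big|\,h_n\Big]=Z^k_n(u)+I_{\{T_n\le T\}}\int_{T_n}^Tg(t)D(t,X_n,\pi^n_t)\,dt,$$
*where $g(t):=\Lambda^k_{T_n}\exp\int_{T_n}^t[k(X_n,\pi^n_r)-q(X_n,\pi^n_r)]dr>0$.*

*Proof* Both sides vanish if $T_n>T$, so fix $h_n$ with $T_n\le T$. The functions $k(X_n,\cdot)$, $q(X_n,\cdot)$ and $\int_SV_1^2(y)q^+(dy|X_n,\cdot)$ are bounded on $A(X_n)$, so the integrals below converge absolutely. By (2.1), the left side equals
$$\int_{T_n}^Tg(t)\int_Sv(t,y)q^+(dy|X_n,\pi^n_t)\,dt+g(T)u(T,X_n).$$
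By the product rule for absolutely continuous functions,
$$g(T)u(T,X_n)=Z^k_n(u)+\int_{T_n}^Tg(t)\Big(u'(t,X_n)+[k(X_n,\pi^n_t)-q(X_n,\pi^n_t)]\,u(t,X_n)\Big)dt .$$
Substitution gives the identity. □

The next lemma is the only estimate on the process that we need.

**Lemma 3.3** *Under Assumptions 3.1 and 3.2,*
$$\sum_{n\ge1}\mathbb E\,Z^{\delta|c|}_n(V_0)\le W(s,x)<\infty .$$
*In particular, $\mathbb P(T_\infty>T)=1$.*

*Proof* Apply Lemma 3.2 with $k=\delta|c|$, $u=W$ and $v=W+V_0$. Lemma 3.1(b) says exactly that $D\le0$. Dropping the nonnegative term that contains $\Lambda^k_T$ and taking expectations, we get
$$\mathbb EZ^k_{n+1}(W)+\mathbb EZ^k_{n+1}(V_0)\le\mathbb EZ^k_n(W).$$
All terms are nonnegative and $Z^k_0(W)=W(s,x)$, so the bound follows by telescoping. Finally, $Z^k_n(V_0)\ge I_{\{T_n\le T\}}$, whence $\mathbb P(T_\infty\le T)=\lim_n\mathbb P(T_n\le T)=0$. □

## 4 The existence of optimal Markov policies

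For a measurable $V_0$-bounded function $u$ on $[0,T]\times S$, define
$$Lu(t,x,a):=\delta c(x,a)u(t,x)+\int_Su(t,y)q(dy|x,a),\qquad Hu(t,x):=\inf_{a\in A(x)}Lu(t,x,a).$$
By (3.1),
$$|Hu(t,x)|\le2C\|u\|_{V_0}V_0^2(x). \tag{4.1}$$
The OE requires that, for every $x\in S$,
$$\varphi'(t,x)+H\varphi(t,x)=0\ \ \text{for a.e. }t\in[0,T],\qquad\varphi(T,x)=1. \tag{4.2}$$
The exceptional set of times may depend on $x$. A *solution* is a measurable $V_0$-bounded function that is absolutely continuous in $t$ and satisfies (4.2). The space $\mathbb B^1_{V_0,V_1}([0,T]\times S)$ consists of the measurable $V_0$-bounded functions that are absolutely continuous in $t$ and have a $V_1$-bounded version of the derivative.

**Remark 4.1** Two points in the formulation of Guo and Zhang (2019) have to be read as above.

(a) Their definition of $\mathbb B^1_{V_0,V_1}$ mentions only differentiability almost everywhere, but their formula (3.3) uses absolute continuity, which Guo et al. (2019) require explicitly. Without it uniqueness is false. With one state and $c=0$, both the constant $1$ and the Cantor function of $t/T$ satisfy (4.2).

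(b) When $q$ is Borel, we obtain a Borel solution and a Borel optimal policy. When $q$ is only universally measurable, the value function need not be Borel. For instance, let each $x\in[0,1]$ be cost-free and jump at rate $I_E(x)$ to an extra absorbing state with cost rate $1$, where $E$ is universally measurable but not Borel.

**Assumption 4.1** For every $x\in S$:

(i) the set $A(x)$ is compact;

(ii) $q(E|x,\cdot)$ is continuous on $A(x)$ for every Borel set $E\subset S$;

(iii) $c(x,\cdot)$ and $\int_SV_0(y)q(dy|x,\cdot)$ are continuous on $A(x)$.

This assumption enters only through the following standard lemma. We include a proof, which covers universally measurable rates. Its continuity argument is that of Hernández-Lerma and Lasserre (1999, Lemma 8.3.7). Embed $A$ in a Polish space with metric $d$. We use two classical facts (Kechris 1995, Theorems 28.8 and 12.13).

(F1) If $K$ is Borel and its sections $A(x)$ are nonempty and compact, then $x\mapsto d(b,A(x))$ is Borel for every point $b$.

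(F2) Let $B$ map a measurable space to the nonempty closed subsets of a Polish space, with $z\mapsto d(b,B(z))$ measurable for every $b$. Then there are measurable maps $z\mapsto a_j(z)\in B(z)$, $j\ge1$, whose values are dense in $B(z)$ for every $z$.

**Lemma 4.1** *Let Assumptions 3.1 and 4.1 hold, and let $u$ be measurable and $V_0$-bounded. Then $Hu$ is measurable, and some $f\in\Pi^d_m$ satisfies $Lu(t,x,f(t,x))=Hu(t,x)$ on $[0,T]\times S$. If $q$ and $u$ are Borel, then $Hu$ is Borel and $f$ can be chosen Borel.*

*Proof* Fix $(t,x)$. By Assumption 4.1(ii), $\int_Sv(y)q^+(dy|x,a)$ is continuous in $a$ for bounded measurable $v$. (Along a convergent sequence of actions only countably many measures occur, so $v$ may be taken Borel.) For $v\ge0$ this integral is therefore lower semicontinuous, being the supremum of the integrals of $v\wedge n$. Apply this to $v=\|u\|_{V_0}V_0\pm u(t,\cdot)$. Since the integral of $V_0$ is finite and continuous in $a$, so is that of $u(t,\cdot)$. Hence $Lu(t,x,\cdot)$ is continuous.

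By (F1) and (F2), there are Borel maps $a_j$ with $\{a_j(x)\}$ dense in $A(x)$. Thus $Hu(t,x)=\inf_jLu(t,x,a_j(x))$ is measurable. By compactness and continuity, the set $B(t,x)$ of minimizers is nonempty and compact, and
$$d(b,B(t,x))=\sup_{n\ge1}\,\inf_{j\ge1}\Big\{d(b,a_j(x))+n\big[Lu(t,x,a_j(x))-Hu(t,x)\big]\Big\}.$$
This is measurable in $(t,x)$, so (F2) provides $f$. If $q$ and $u$ are Borel, the same argument applies with the Borel $\sigma$-algebra. □

We now construct a solution.

**Proposition 4.1** *Under Assumptions 3.1 and 4.1, the OE has a solution $\varphi$ with $0\le\varphi\le w$. It is Borel if $q$ is Borel.*

*Proof* Let $m:=CV_0$. For measurable $u$ with $0\le u\le w$, define the measurable function
$$Gu(t,x):=e^{-m(x)(T-t)}+\int_t^Te^{-m(x)(r-t)}\,(mu+Hu)(r,x)\,dr .$$
Here
$$(mu+Hu)(r,x)=\inf_{a\in A(x)}\Big\{[m(x)+\delta c(x,a)-q(x,a)]\,u(r,x)+\int_Su(r,y)q^+(dy|x,a)\Big\}. \tag{4.3}$$
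The coefficient in square brackets is nonnegative by (3.1), so $G$ is monotone and $Gu\ge0$. By Lemma 3.1(a), $Hw\le-w'$ and $w(T,x)\ge1$. Hence
$$Gw(t,x)\le e^{-m(x)(T-t)}w(T,x)-\int_t^T\frac{\partial}{\partial r}\Big[e^{-m(x)(r-t)}w(r,x)\Big]dr=w(t,x).$$
Consequently $\varphi_n:=G^nw$ decreases to a measurable function $\varphi$ with $0\le\varphi\le w$. By Lemma 4.1, $\varphi$ is Borel if $q$ is.

For each $a$, the expression in braces in (4.3) with $u=\varphi_n$ decreases to the one with $u=\varphi$, by dominated convergence. Since $\inf_n\inf_a=\inf_a\inf_n$, it follows that $m\varphi_n+H\varphi_n\downarrow m\varphi+H\varphi$. Dominated convergence in $r$, justified by (4.1), gives $\varphi=G\varphi$, that is,
$$e^{-m(x)t}\varphi(t,x)=e^{-m(x)T}+\int_t^Te^{-m(x)r}(m\varphi+H\varphi)(r,x)\,dr .$$
Thus $\varphi$ is absolutely continuous in $t$ and $\varphi(T,x)=1$. Differentiation gives (4.2). □

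The next proposition identifies every solution.

**Proposition 4.2** *Let Assumptions 3.1 and 3.2 hold, and let $\varphi$ be any solution of the OE. Then, for all $(s,x)\in[0,T]\times S$:*

(a) *$\varphi(s,x)\le J(\pi,s,x)$ for every $\pi\in\Pi$;*

(b) *$\varphi(s,x)=J(f,s,x)$ for every $f\in\Pi^d_m$ such that $L\varphi(t,z,f(t,z))=H\varphi(t,z)$ on $[0,T]\times S$.*

*Proof* Let $k=\delta c$. Since $|Z^k_n(\varphi)|\le\|\varphi\|_{V_0}Z_n^{\delta|c|}(V_0)$, Lemma 3.3 shows that each $Z^k_n(\varphi)$ is integrable and that $\mathbb EZ^k_n(\varphi)\to0$.

Apply Lemma 3.2 with $u=v=\varphi$. For each state $z$ and almost every $t$, the OE gives
$$D(t,z,a)=L\varphi(t,z,a)-H\varphi(t,z)\ge0\qquad\text{for all }a\in A(z).$$
The exceptional times are harmless, because the state $X_n$ is fixed in the time integral of Lemma 3.2. As $\varphi(T,\cdot)=1$, we obtain
$$\mathbb EZ^k_n(\varphi)\le\mathbb EZ^k_{n+1}(\varphi)+\mathbb E\big[I_{\{T_n\le T<T_{n+1}\}}\Lambda^k_T\big].$$
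Summing over $n<N$ gives
$$\varphi(s,x)\le\mathbb EZ^k_N(\varphi)+\mathbb E\big[I_{\{T<T_N\}}\Lambda^k_T\big]. \tag{4.4}$$
Let $N\to\infty$. The first term on the right tends to $0$. The second increases to $J(\pi,s,x)$, because $T_\infty>T$ almost surely. This proves (a).

For $\pi=f$ as in (b), we have $D(t,X_n,\pi^n_t)=0$ for almost every $t$. Then (4.4) is an equality, and (b) follows. □

We can now prove Theorem 4.1 of Guo and Zhang (2019).

**Theorem 4.1** *Let Assumptions 3.1, 3.2 and 4.1 hold.*

(a) *The OE (4.2) has exactly one solution $\varphi$ in $\mathbb B^1_{V_0,V_1}([0,T]\times S)$.*

(b) *For all $(t,x)\in[0,T]\times S$,*
$$\varphi(t,x)=\inf_{\pi\in\Pi}J(\pi,t,x)=\inf_{\pi\in\Pi^r_m}J(\pi,t,x)=\inf_{f\in\Pi^d_m}J(f,t,x).$$

(c) *There is an optimal policy $f^*\in\Pi^d_m$ such that, for every $x\in S$ and almost every $t\in[0,T]$,*
$$\varphi'(t,x)+\delta c(x,f^*(t,x))\varphi(t,x)+\int_S\varphi(t,y)q(dy|x,f^*(t,x))=0 .$$

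*If $q$ is Borel, then $\varphi$ is Borel and $f^*$ can be chosen Borel.*

*Proof* A solution exists by Proposition 4.1. Let $\varphi$ be any solution. By (4.1), (4.2) and Assumption 3.2(ii), it belongs to $\mathbb B^1_{V_0,V_1}([0,T]\times S)$. Lemma 4.1 gives $f^*\in\Pi^d_m$ attaining the infimum in $H\varphi$, so the equation in (c) holds. By Proposition 4.2,
$$\varphi(t,x)=J(f^*,t,x)\le J(\pi,t,x)\qquad\text{for all }\pi\in\Pi\text{ and }(t,x)\in[0,T]\times S .$$
This proves (b) and the optimality of $f^*$. Since (b) determines $\varphi$, the solution is unique. The Borel assertion follows from Proposition 4.1 and Lemma 4.1. □

## 5 An example

Assumption 3.2(i) was not used to construct a solution. Its purpose was to make the remainder $\mathbb EZ^k_N(\varphi)$ in (4.4) vanish in the limit. The following example shows that it cannot be deleted from Theorem 4.1.

**Example 5.1** (A birth process with catastrophes) Let $S=\{0,1,2,\dots\}$, with a single action, which we suppress, and $c=0$. State $0$ is absorbing. From $i\ge1$ the process jumps to $i+1$ at rate $2^i$ and to $0$ at rate $2^i$. Put $V_0(i):=2^i$ and $V_1:=V_0^2$.

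**Proposition 5.1** *Example 5.1 satisfies Assumptions 3.1, 3.2(ii) and 4.1, but its OE has more than one solution in $\mathbb B^1_{V_0,V_1}([0,T]\times S)$.*

*Proof* For $i\ge1$ we have $q^*(i)=2V_0(i)$ and
$$\int_SV_0(y)q(dy|i)=2^i\big(2^{i+1}+1-2\cdot2^i\big)=V_0(i).$$
The listed assumptions follow. The constant $1$ is a solution.

Let $\theta_j$, $j\ge1$, be independent exponential variables with rates $2^{j+1}$. Let $F_i$ be the distribution function of $\sum_{j\ge i}\theta_j$, a variable with mean $2^{-i}$. Then $F_i(0)=0$, and conditioning on $\theta_i$ gives $F_i'=2^{i+1}(F_{i+1}-F_i)$. Define $\psi(t,0):=1$ and $\psi(t,i):=1+2^iF_i(T-t)$ for $i\ge1$. Then $\psi(T,\cdot)=1$ and, for $i\ge1$,
$$-\psi'(t,i)=2^{2i+1}(F_{i+1}-F_i)(T-t)=2^i\big[\psi(t,i+1)+\psi(t,0)-2\psi(t,i)\big]=H\psi(t,i).$$
The equation at state $0$ is trivial. Moreover, $|\psi|\le2V_0$ and $|\psi'|\le2V_1$. By Markov's inequality, $F_i(T)\ge1-2^{-i}/T>0$ for large $i$, so $\psi$ is a second solution. □
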